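\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\x{{\bm x}}
\def\z{{\bm z}}
\def\e{{\bm e}}
\def\s{{\bm s}}
\def\vv{{\bm v}}
\def\cc{{\bm c}}
\def\0{{\bm 0}}
\def\bxi{{\bm\xi}}
\def\bsig{{\bm\sigma}}
\def\Rbb{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Z{\mathcal{Z}}
\def\op{\mathrm{op}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assmp}{Assumption}

\title{Variable Selection without Sparsity:\\ Exact Minimax Risk and the Optimality of Power Series Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a smooth function of $d$ covariates can be predicted when only $m$ of them may be measured, with no assumption of sparsity and none on the design. Fix a smoothness class by arbitrary dimension-free bounds on the derivatives. Let $\omega_k$ be the largest value at $1$ of a univariate function in the class whose power series at $0$ vanishes up to order $k$. We prove that with $m=d^\gamma$ adaptively measured covariates and $n=d^\nu$ training samples, the minimax root mean squared error converges to $\omega_k$ with $k=\min\{\lfloor 1/(1-\gamma)\rfloor,\lceil\nu\rceil\}$, provided that neither $1/(1-\gamma)$ nor $\nu$ is an integer. The limit is attained in polynomial time by a two-stage method: (1) fit a power series kernel model under an $\ell_1$-type constraint, (2) evaluate it through random non-negative garrotes. It follows that $o(d)$ covariates suffice for vanishing error if and only if the class is quasi-analytic, that is, its members are determined by their power series. No fixed subset of $o(d)$ variables achieves this. The lower bound embeds the univariate extremal problem, with no loss in the constant, into trace functions of random matrices.
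\end{abstract}

\section{Introduction}
\label{intro}

Variable selection makes a predictor interpretable, and it also makes it cheap, because a covariate that is not selected need not be measured. Matsui et al.~\cite{matsui} give the example of a prognostic model shared by several hospitals, where recording every covariate is too costly. They fit the target with a power series kernel, rescale its arguments by a non-negative garrote, and prove that the relevant variables are recovered. In their theorem the dimension is fixed and the target lies in the kernel's Hilbert space. Measurements are saved only when the target ignores some covariates altogether. Two questions lie behind that result. How many covariates must be measured when the target is merely smooth and may depend on all of them? And is the power series model only convenient, or is it the right one?

In this paper we answer both questions exactly in the limit of high dimension. Consider the functions on $[-1,1]^d$ whose $j$-th derivatives are bounded by given numbers $M_j$. This covers finite smoothness as well as Gevrey, analytic and entire functions. Let
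\[
 \omega_k=\sup\{\phi(1):\ \phi\text{ is a univariate function in the class},\ \phi(0)=\phi'(0)=\dots=\phi^{(k)}(0)=0\}.
\]
Suppose that we have $d^\nu$ training samples from an arbitrary design, and may measure $d^\gamma$ covariates of each new case. Away from the critical exponents we prove that
\begin{equation}
\label{eq:headline}
 \text{minimax error}\ \longrightarrow\ \omega_k,\qquad
 k=\min\Big\{\Big\lfloor\frac1{1-\gamma}\Big\rfloor,\ \lceil\nu\rceil\Big\}.
\end{equation}
Each resource therefore buys a definite number of power series coefficients, and in the worst case it buys nothing else. For instance, if all derivatives are bounded by one, the limit is $1/(k+1)!$.

It follows that a power series kernel with an $\ell_1$-type constraint is asymptotically minimax, including the constant, even for targets that are not analytic. It also follows that sublinear variable selection is possible exactly for the quasi-analytic classes. We show in addition that the selection has to depend on the individual case. Two rounds of measurement attain \eqref{eq:headline}, whereas in the example above a fixed subset of $o(d)$ variables cannot bring the error below $1/6$.

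Section~\ref{setup} defines the classes and the learning problems, and Section~\ref{method} describes the estimator. The main theorems are stated in Section~\ref{theory} and evaluated for particular classes in Section~\ref{examples}. Section~\ref{conclusion} discusses their limitations. The proofs are in the appendices.

\subsection{Related Work}

The non-negative garrote is due to Breiman~\cite{breiman}. Kernel methods for variable selection use scaling parameters~\cite{matsui,ruan} or penalties on partial derivatives~\cite{rosasco}, and Comminges and Dalalyan~\cite{comminges} found tight conditions for consistent selection in high dimension. These results concern targets that depend on few variables. From \cite{matsui} we take the two-stage design and the idea of exploiting invariance under scaling. Learning with a budget of observed attributes was analyzed for linear predictors in \cite{cesa}, and \cite{covert} develops algorithms that choose the features case by case.

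The exponent $1-1/k$ comes from query complexity. Aaronson and Ambainis~\cite{aa} stated that a bounded block-multilinear form of degree $k$ can be estimated from $O(d^{1-1/k})$ entries of its input. A gap in their proof was found later~\cite{aabcd}, and Bravyi et al.~\cite{bravyi} recovered the bound for quantum amplitudes by adaptive importance sampling. Our second stage follows this line. We need a pointwise version for fitted polynomials, and we prove it as a tool in Lemma~\ref{lem:step2}. Bansal and Sinha~\cite{bansal} and Sherstov, Storozhenko and Wu~\cite{ssw} showed that the exponent is necessary for certain polynomials at error $2^{-O(k)}$. Those bounds do not identify the minimax error of a smoothness class, and our lower bound uses a different construction. Entries of matrix functions were used for query lower bounds in \cite{montanaro}. Similar exponents arise from spectral moments in the estimation of explained variance~\cite{kong}.

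For sample sizes polynomial in $d$, kernel ridge regression under regular designs learns one polynomial degree at a time~\cite{ghorbani,donhauser}. These results describe a particular estimator, whereas \eqref{eq:headline} concerns all estimators and all designs. In information-based complexity, Taylor expansion gives tractability bounds for classes with bounded directional derivatives, and smooth fooling functions give the curse of dimensionality~\cite{vybiral,hinrichs}. The quantity $\omega_k$ is a radius of information in the sense of that theory~\cite{novak}. We know of no earlier result that identifies it with a high-dimensional minimax risk.

\section{Problem Setup}
\label{setup}

Let $\Z=[-1,1]^d$. For $f\in C^\infty(\Z)$ put $\|D^jf(\x)\|=\sup_{\vv\in\Z}|D^jf(\x)[\vv,\ldots,\vv]|$. Fix a sequence $M=(M_j)_{j\ge0}$ in $(0,\infty]$ that does not depend on $d$, with $M_0,M_1,M_2$ finite. The smoothness class is
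\[
 \F_d=\Big\{f\in C^\infty(\Z):\ |f(\0)|\le M_0,\ \ \|Df(\0)\|\le M_1,\ \ \sup_{\x\in\Z}\|D^jf(\x)\|\le M_j\ \ (j\ge2)\Big\}.
\]
Its members are bounded by $B=M_0+M_1+M_2/2$. If the first two bounds are imposed on all of $\Z$, the resulting class lies between $\F_d$ and a fixed multiple of $\F_d$. For $k\ge1$ define
\begin{equation}
\label{eq:omega}
 \omega_k=\sup\{\phi(1):\ \phi\in\F_1,\ \phi^{(j)}(0)=0\text{ for }0\le j\le k\},\qquad
 \omega_\infty=\lim_{k\to\infty}\omega_k .
\end{equation}
The sequence $\omega_k$ is non-increasing, and $0<\omega_k\le M_2/2$ for finite $k$.

We write $[t]_B=\max\{-B,\min\{t,B\}\}$, and $\circ$ denotes the entrywise product. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|_2$. Limits are taken as $d\to\infty$, and constants such as $C$ and $C_k$ do not depend on $d$.

\subsection{Prediction from a few variables}

An \emph{$m$-variable predictor} $\widetilde f$ is a randomized procedure that reads at most $m$ coordinates of $\x$ and returns a number $\widetilde f(\x)$. Each coordinate may be chosen in the light of those already read. When the target is known, the minimax error is
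\[
 \mathcal E(d,m)=\sup_{f\in\F_d}\ \inf_{\widetilde f}\ \sup_{\x\in\Z}\big(\E|\widetilde f(\x)-f(\x)|^2\big)^{1/2}.
\]
Conventional variable selection uses one subset for all cases. If the subset may depend on both $f$ and the law $P$ of $X$, the error is
\[
 \mathcal E_{\rm fix}(d,m)=\sup_{f\in\F_d}\ \sup_P\ \min_{|I|\le m}\big\|f(X)-\E[f(X)\mid X_I]\big\|_{L^2(P)} .
\]

\subsection{Regression}

We observe i.i.d.\ pairs $(\x_i,y_i)$, $i\le n$, with $\x_i\sim P$, $\E[y_i\mid\x_i]=f(\x_i)$ and $|y_i-f(\x_i)|\le b$. Here $b>0$ is fixed and $P$ is any distribution on $\Z$. A learning method turns the sample into an $m$-variable predictor. The minimax risk is
\[
 \mathcal R(d,n,m)=\inf_{\text{methods}}\ \sup\ \big(\E|\widetilde f(X)-f(X)|^2\big)^{1/2},
\]
where $X\sim P$ is a new case and the supremum runs over $f\in\F_d$, $P$ and the noise.

We use a quadratic loss with linear tails. With $\Psi(u)=\int_0^u[t]_B\,dt$, put
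\begin{equation}
\label{eq:loss}
 \widehat L(g)=\frac1n\sum_{i=1}^n\Psi(g(\x_i))-\frac1n\sum_{i=1}^ny_ig(\x_i),\qquad
 L(g)=\int\{\Psi(g)-fg\}\,dP .
\end{equation}

\subsection{Density-ratio estimation}

We observe independent samples $\x_1,\ldots,\x_n\sim P$ and $\x_1',\ldots,\x_n'\sim P'$, where $dP'/dP=f\in\F_d$. The minimax risk $\mathcal R_{\rm dr}(d,n,m)$ is defined in the same way. In $\widehat L$ we replace the second average by $\frac1n\sum_ig(\x_i')$, as in least-squares density-ratio fitting~\cite{kanamori}. The expected loss is again $L$.

\section{Variable Selection using Random Garrotes with Power Series Kernels}
\label{method}

\subsection{Scaling Invariance and Power Series Approximation}

The class is invariant under scaling: if $f\in\F_d$ and $\x\in\Z$, then $t\mapsto f(t\x)$ belongs to $\F_1$. A rule that recovers $\phi(1)$ from the Taylor coefficients of $\phi$ therefore applies in every dimension. The optimal rule is linear, by Smolyak's lemma~\cite{novak}.

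\begin{lem}
\label{lem:approx}
For every $k\ge1$ there are numbers $\eta_0,\ldots,\eta_k$, depending only on $k$ and $M$, such that for all $d$ and all $f\in\F_d$ the polynomial
\[
 f^{[k]}(\x)=\sum_{j=0}^k\eta_j\,\frac{D^jf(\0)[\x,\ldots,\x]}{j!}
\]
satisfies $\sup_\Z|f-f^{[k]}|\le\omega_k$.
\end{lem}

Put $\bar d=d+1$ and $\z=(1,\x)\in\Rbb^{\bar d}$. A polynomial of degree at most $k$ can be written as $g_T(\x)=T[\z,\ldots,\z]$ for a symmetric tensor $T$ of order $k$. When $T$ is given fewer than $k$ arguments, the result is a tensor in the remaining indices. We write $\z^s$ for $s$ copies of $\z$ and $\e_j$ for the coordinate vectors. Our $\ell_1$-type functional is
\[
 \Gamma(T,\x)=\sum_{s=0}^{k-1}\sum_{j=0}^d\big\|T[\e_j,\z^s]\big\|_2 .
\]
The next bound is a form of the mixed-norm inequality of Littlewood and of Bohnenblust and Hille~\cite{bh}.

\begin{lem}
\label{lem:littlewood}
There is a constant $\Lambda_k$ such that $\Gamma(T,\x)\le\Lambda_k\sup_\Z|g_T|$ for all $d$, $T$ and $\x\in\Z$.
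\end{lem}

\subsection{Two-Stage Estimator}

A \emph{random garrote} with rates $(p_j)$ is a vector $\bxi$ with independent entries, where $\xi_j=1/p_j$ with probability $p_j$ and $\xi_j=0$ otherwise. To compute $\bxi\circ\z$ we need only the covariates with $\xi_j>0$. The method is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Two-stage estimator with random garrotes.}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Training samples, order $k$, rate $p\in(0,1]$, budget $m$, bound $B$.
\STATE {\bfseries Step 1:} Let $T$ minimize $\widehat L(g_T)$ over symmetric tensors with $\frac1n\sum_i\Gamma(T,\x_i)\le2B\Lambda_k$.
\STATE {\bfseries Step 2a:} For a new case $\z=(1,\x)$, draw independent random garrotes $\bxi^1,\ldots,\bxi^{k-1}$ with all rates equal to $p$, and compute
\[
 \widehat N_j=\sum_{s=0}^{k-1}p^{s/2}\big\|T[\e_j,\bxi^1\circ\z,\ldots,\bxi^s\circ\z]\big\|_2,\qquad j=0,\ldots,d.
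\]
Let $W_j$ be the sum of $\widehat N_j$ over $\lceil2\log_2\bar d\rceil$ independent repetitions.
\STATE {\bfseries Step 2b:} Put $p_j=\min\{1,\ p+p\bar d\,W_j/\sum_iW_i\}$, with $0/0=0$. Draw new independent random garrotes $\bxi^1,\ldots,\bxi^k$ with these rates, and put $\widetilde g=T[\bxi^1\circ\z,\ldots,\bxi^k\circ\z]$.
\STATE {\bfseries Output:} $[\widetilde g]_B$. If Step 2 is about to exceed $m$ covariates, stop and output $0$.
\end{algorithmic}
\end{algorithm}

The term $s=0$ of $\Gamma$ equals $\inf_{\bxi>\0}\frac12\sum_j(\|T[\e_j]\|_2^2/\xi_j+\xi_j)$. This is a ridge penalty on the coefficients of the power series kernel $(\sum_j\xi_jz_jz_j')(1+\x^T\x')^{k-1}$, combined with an $\ell_1$ penalty on its non-negative scaling parameters. The other terms penalize partial derivatives at the data, in the spirit of \cite{rosasco}.

Step 1 is a convex program in $O(d^k)$ variables, so for fixed $k$ the method takes time polynomial in $n$ and $d$. It depends on the class only through $B$, and it does not use the multipliers $\eta_j$. Step 2 measures covariates in two rounds.

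\section{Theoretical Results: Exact Minimax Risk}
\label{theory}

We classify the two resources by their growth in $d$.

\begin{assmp}
\label{as:m}
The budget $m\le d$ has \emph{level} $k\in\{1,2,\ldots,\infty\}$. For finite $k$ this means that $\log m/\log d\to\gamma$ with $1-\frac1k<\gamma<1-\frac1{k+1}$. For $k=\infty$ it means that $\log m/\log d\to1$.
\end{assmp}

\begin{assmp}
\label{as:n}
The sample size has \emph{level} $\ell\in\{1,2,\ldots,\infty\}$. For finite $\ell$ this means that $\log n/\log d\to\nu$ with $\ell-1<\nu<\ell$. For $\ell=\infty$ it means that $\log n/\log d\to\infty$ and $\log n=o(d)$.
\end{assmp}

\begin{thm}
\label{thm:select}
Suppose that Assumption~\ref{as:m} holds and that $m=o(d)$. Then, for every sequence $M$,
\[
 \lim_{d\to\infty}\mathcal E(d,m)=\omega_k .
\]
The upper bound uses two rounds of measurement. The lower bound holds for any number of rounds, and even for the mean squared error under a known distribution on $\{-1,1\}^d$.
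\end{thm}

\begin{thm}
\label{thm:learn}
Under Assumptions~\ref{as:m} and \ref{as:n}, for every sequence $M$,
\[
 \lim_{d\to\infty}\mathcal R(d,n,m)=\omega_{\min\{k,\ell\}} .
\]
If $\min\{k,\ell\}$ is finite, Algorithm~\ref{alg} of that order attains the limit for a suitable $p$. The same upper bound holds for $\mathcal R_{\rm dr}$, and it is the limit of $\mathcal R_{\rm dr}$ if $M_0\ge2$ and $M_2\le1$.
\end{thm}

The last condition only ensures that the least favourable functions, after a shift, are density ratios in the class. The choice $m=d$ is allowed in Theorem~\ref{thm:learn}, and gives the risk when all covariates are measured.

\begin{cor}
\label{cor:qa}
Let all $M_j$ be finite. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a budget $m=o(d)$ with $\mathcal E(d,m)\to0$.
\item[(b)] For every $\varepsilon>0$ there are $\gamma<1$ and $\nu<\infty$ with $\limsup_d\mathcal R(d,\lceil d^\nu\rceil,\lceil d^\gamma\rceil)\le\varepsilon$.
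\item[(c)] The class is quasi-analytic, that is, $\sum_{j\ge1}1/\inf_{i\ge j}M_i^{1/i}=\infty$.
\end{enumerate}
\end{cor}

A fixed subset of variables does not benefit from higher smoothness in this way.

\begin{prop}
\label{prop:fix}
Let $d^{\gamma}\le m=o(d)$ for some $\gamma>1/2$. Then
\[
 \tfrac16\min\{M_2,M_3\}\le\liminf_d\mathcal E_{\rm fix}(d,m)\le\limsup_d\mathcal E_{\rm fix}(d,m)\le\omega_2 .
\]
In particular, if $M_3\le M_2$ the limit is $\omega_2=M_3/6$.
\end{prop}

The upper bounds follow from one lemma for each stage.

\begin{lem}
\label{lem:step2}
Run Step 2, without the stopping rule, on any symmetric $T$ and any $\x\in\Z$. The expected number of covariates read is at most $C_kp\bar d\log\bar d$. There is an event $\Omega$ of probability at least $1-1/\bar d$ such that
\[
 \E\big[(\widetilde g-g_T(\x))^2\,1_\Omega\big]\le C_k\,\frac{\Gamma(T,\x)^2\log\bar d}{\bar d\,p^k}.
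\]
\end{lem}

\begin{lem}
\label{lem:step1}
Let $d^{k-1}\log d=o(n)$, and let $T$ be the result of Step 1. In both learning problems, uniformly over the admissible distributions,
\[
 \E\big([g_T(X)]_B-f(X)\big)^2\le\omega_k^2+o(1),\qquad \E\,\Gamma(T,X)=O(1).
\]
\end{lem}

The main work is in the lower bounds. Let $\F_d^0$ consist of the $f\in\F_d$ with $f(\0)=0$ and $Df(\0)=0$. The \emph{transcript} of a deterministic strategy is the list of coordinates that it reads, with their values.

\begin{lem}
\label{lem:hardm}
Let $0<w<\omega_k$. Assume that $m\le d^\gamma$ for some $\gamma<k/(k+1)$ if $k$ is finite, and that $m=o(d)$ if $k=\infty$. For large $d$ there are $f\in\F_d^0$ and distributions $P_+,P_-$ on $\{-1,1\}^d$ with the following properties.
\begin{enumerate}
\item[(a)] Under $P_\pm$, $f(X)\to\pm w$ in probability.
\item[(b)] Uniformly over deterministic strategies reading $m$ coordinates, the total variation distance between the laws of the transcript under $P_+$ and $P_-$ tends to zero.
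\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:hardn}
Let $0<w<\omega_\ell$. Assume that $K\le d^\nu$ for some $\nu<\ell$ if $\ell$ is finite, and that $\log K=o(d)$ if $\ell=\infty$. There are points $\cc_1,\ldots,\cc_K\in\{-1,1\}^d$ and functions $f_\bsig\in\F_d^0$, indexed by $\bsig\in\{-1,1\}^K$, such that $\max_a|f_\bsig(\cc_a)-w\sigma_a|\to0$ in probability for uniform $\bsig$.
\end{lem}

For finite $k$, the function in Lemma~\ref{lem:hardm} is
\begin{equation}
\label{eq:trace}
 f(\x)=\tr\phi(A_+(\x))-\tr\phi(A_-(\x)).
\end{equation}
Here $\phi$ is nearly extremal in \eqref{eq:omega}, and $A_+,A_-$ are independent random linear maps into $N\times N$ matrices. Under $P_\pm$, the matrix $A_\pm(X)$ has an eigenvalue near $1$, which takes about $N$ measurements to detect. The bulk of the spectrum has size about $\sqrt{N/d}$. Since $\phi$ vanishes to order $k$, the two bulks cancel up to roughly $\sqrt d\,(N/d)^{(k+1)/2}$. This is negligible precisely when $N\ll d^{k/(k+1)}$. The remaining part of the matrices lies in a Euclidean unit ball, where taking the trace preserves the derivative bounds of $\phi$ with constant one.

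\section{Examples}
\label{examples}

\subsection{Smoothness Classes}

\begin{table}[t]
\centering
\caption{Limiting minimax error for several classes.}
\label{tbl}
\begin{tabular}{llll}
\toprule
class & $M_j$ & $\omega_k$ & $\omega_\infty$\\
\midrule
bounded derivatives & $1$ & $1/(k+1)!$ & $0$\\
analytic & $j!\,\rho^{-j}$, any $\rho>0$ & given by \eqref{eq:omega} & $0$\\
quasi-analytic & $((j+2)\log(j+2))^j$ & given by \eqref{eq:omega} & $0$\\
Gevrey & $(j!)^s$, $s>1$ & given by \eqref{eq:omega} & positive\\
$C^r$, $r\ge2$ & $1$ for $j\le r$, $\infty$ for $j>r$ & $1/\min\{k+1,r\}!$ & $1/r!$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tbl} lists some cases. In the first and last rows the upper bounds are Taylor's theorem. They are attained by $t^{k+1}/(k+1)!$, except in the last row with $k\ge r$. There we let $\phi^{(r)}$ be a smooth approximation of the indicator of $(0,1]$. The other rows follow from the proof of Corollary~\ref{cor:qa}. In the analytic class with $\rho<1$ the Taylor series can diverge on $\Z$, as it does for $1/(1+t^2/\rho^2)$. The multipliers $\eta_j$ in Lemma~\ref{lem:approx} are then essential.

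The classes include the scaled exponential kernel models of \cite{matsui}. A function in the unit ball for the kernel $\exp(\sum_j\xi_j^2x_jx_j')$, with $\bxi\in[0,1]^d$ and $\|\bxi\|_1\le s$, is bounded by $e^{2s}$ on the complex polydisc of radius $2$. By Cauchy's estimate it lies in $\F_d$ with $M_j=e^{2s}j!$.

\subsection{Comparison with a Fixed Kernel}

A fixed kernel is not minimax, even though no sparsity is assumed. Take $M_j=1$, $m=d$ and a sample size of finite level $\ell$. The $\binom d\ell$ functions $x_{i_1}\cdots x_{i_\ell}/\ell!$ belong to $\F_d$ and are orthogonal under the uniform law on $\{-1,1\}^d$. Kernel ridge regression returns an element of a space of dimension at most $n$ that does not depend on the target. By Bessel's inequality, as in \cite{kamath}, its error on one of these functions is at least $(1-n/\binom d\ell)^{1/2}/\ell!$, which tends to $1/\ell!$. Algorithm~\ref{alg} attains $1/(\ell+1)!$. It reaches each step of the staircase with a factor $d^{1-o(1)}$ fewer samples.

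\section{Concluding Remarks}
\label{conclusion}

We found the limiting minimax error of prediction from a few variables, for every derivative-bounded class and arbitrary designs. It equals the error of extrapolating a univariate function from finitely many power series coefficients, and a power series kernel with random garrotes attains it.

The theorems have several limitations. They are asymptotic, and we give no rate of convergence. At the critical exponents, monotonicity places the risk between two consecutive steps, but we do not determine it. For fixed subsets we have the exact limit only when $M_3\le M_2$. Finally, the training sample is fully observed. A budget on the training covariates as well would be a natural next problem.

\appendix

\section{Analysis of the Two-Stage Estimator}

Throughout the appendices we use symmetrization, the contraction principle and the standard concentration inequalities~\cite{blm}. In particular, an $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{\lambda(F-\E F)}\le e^{\lambda^2L^2/2}$, and hence $\E e^{(F-\E F)^2/(4L^2)}\le\sqrt2$.

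\subsection{Proofs of Lemmas~\ref{lem:approx} and \ref{lem:littlewood}}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\mathcal J\phi=(\phi^{(j)}(0)/j!)_{j\le k}$. The set $\mathcal J\F_1$ is convex and symmetric, so $\0$ lies in its relative interior. On this set, $h(\bm a)=\sup\{\phi(1):\phi\in\F_1,\ \mathcal J\phi=\bm a\}$ is finite and concave, and $h(\0)=\omega_k$. Let $\bm\eta$ be a supergradient of $h$ at $\0$. Then $\phi(1)-\bm\eta^T\mathcal J\phi\le\omega_k$ on $\F_1$. Apply this to $\phi(t)=\pm f(t\x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:littlewood}]
Let $\sup_\Z|g_T|\le1$. The coefficients of the univariate polynomial $g_T(t\x)$ are at most $C_k$ in modulus, so every homogeneous part of $g_T$ is bounded by $C_k$ on $\Z$. Hence $|T[\vv^k]|\le(k+1)C_k$ on $[-1,1]^{\bar d}$. By polarization, $|T[\vv_1,\ldots,\vv_k]|\le C_k'$ for all arguments in that cube.

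Let $\bm\epsilon_1,\ldots,\bm\epsilon_{k-1-s}$ be independent uniform sign vectors, and put $Z_j=T[\e_j,\z^s,\bm\epsilon_1,\ldots,\bm\epsilon_{k-1-s}]$. Choosing the signs in the first argument gives $\sum_j|Z_j|\le C_k'$. We have $\E Z_j^2=\|T[\e_j,\z^s]\|_2^2$, and Bonami's inequality gives $\E Z_j^4\le9^k(\E Z_j^2)^2$. By H\"older's inequality, $\E|Z_j|\ge3^{-k}\|T[\e_j,\z^s]\|_2$. Sum over $j$ and $s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step2}}

Let $U$ be a symmetric tensor, and let $\bxi^1,\ldots,\bxi^s$ be independent random garrotes with rates $(p_i)$. Expand each argument as $\bxi\circ\z=\z+\sum_i(\xi_i-1)z_i\e_i$. The resulting terms are orthogonal, so
\begin{equation}
\label{eq:var}
 \E\big\|U[\bxi^1\circ\z,\ldots,\bxi^s\circ\z]-U[\z^s]\big\|_2^2
 \le\sum_{u=1}^s\binom su\sum_{i_1,\ldots,i_u}\big\|U[\e_{i_1},\ldots,\e_{i_u},\z^{s-u}]\big\|_2^2\prod_{l=1}^u\Big(\frac1{p_{i_l}}-1\Big).
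\end{equation}

\emph{First round.} Fix $j$. Put $a_s=p^{s/2}\|T[\e_j,\z^s]\|_2$ and $N_j=\sum_{s<k}a_s$, so that $\sum_jN_j\le\Gamma(T,\x)$. Let $\widehat a_s$ be the $s$-th term of $\widehat N_j$. Applying \eqref{eq:var} to $U=T[\e_j]$ gives
\[
 \E(\widehat a_s-a_s)^2\le\sum_{u=1}^s\binom su a_{s-u}^2 .
\]
In particular $\E\widehat N_j\le C_kN_j$.

Suppose that $N_j>0$, and choose $s$ to maximize $(16k)^{-s/2}a_s$. Then $a_s\ge2c_kN_j$ for a constant $c_k>0$, and
\[
 \E(\widehat a_s-a_s)^2\le\Big\{\Big(1+\frac1{16k}\Big)^k-1\Big\}a_s^2\le\frac{a_s^2}8 .
\]
By Chebyshev's inequality, $\widehat N_j\ge a_s/2\ge c_kN_j$ with probability at least $1/2$. Thus the event $\Omega=\{W_j\ge c_kN_j\text{ for all }j\}$ has probability at least $1-1/\bar d$.

\emph{Second round.} Apply \eqref{eq:var} to $U=T$ with $s=k$. In the product over $l$, keep the first factor and bound the others by $1/p$. For any rates $p_j\ge p$, the mean squared error of $\widetilde g$ is then at most
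\begin{equation}
\label{eq:var2}
 \sum_{u=1}^k\binom ku\sum_j\Big(\frac1{p_j}-1\Big)p^{-(u-1)}\big\|T[\e_j,\z^{k-u}]\big\|_2^2
 \le2^kp^{-(k-1)}\sum_j\Big(\frac1{p_j}-1\Big)N_j^2 .
\end{equation}
When $W_j>0$, the rates of Step 2b satisfy $1/p_j-1\le\sum_iW_i/(p\bar dW_j)$. On $\Omega$, the bound \eqref{eq:var2} is therefore at most $C_k(\sum_iW_i)(\sum_jN_j)/(\bar dp^k)$. Since $\E\sum_iW_i\le C_k\Gamma(T,\x)\log\bar d$, the error bound follows. The bound on the number of covariates follows from $\sum_jp_j\le2p\bar d$. \qed

\subsection{Proof of Lemma~\ref{lem:step1}}

Put $\Lambda=2B\Lambda_k$ and $\delta_n=(\bar d^{\,k-1}\log\bar d/n)^{1/2}$, so that $\delta_n\to0$. Every feasible tensor lies in the fixed set $\mathcal T=\{T:\sum_j\|T[\e_j]\|_2\le\Lambda\}$. Since $|f^{[k]}|\le B+\omega_k\le2B$, Lemma~\ref{lem:littlewood} shows that the tensor of $f^{[k]}$ is feasible.

For independent signs $\epsilon_i$ we have, as in multiple kernel learning~\cite{cortes},
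\[
 \E\sup_{T\in\mathcal T}\Big|\frac1n\sum_i\epsilon_ig_T(\x_i)\Big|
 \le\Lambda\,\E\max_j\Big\|\frac1n\sum_i\epsilon_iz_{ij}\,\z_i^{\otimes(k-1)}\Big\|_2\le C\Lambda\delta_n .
\]
Indeed, each norm has mean at most $(\bar d^{\,k-1}/n)^{1/2}$ and bounded differences $2\bar d^{(k-1)/2}/n$. The function $\Psi$ is $B$-Lipschitz with $\Psi(0)=0$, and the labels are bounded. Symmetrization and contraction give $\E\sup_{\mathcal T}|\widehat L(g_T)-L(g_T)|=O(\delta_n)$ in both problems. Hence the minimizer satisfies $\E L(g_T)\le L(f^{[k]})+O(\delta_n)$.

We have $L(g)-L(f)=\int\!\int_{f(\x)}^{g(\x)}([t]_B-f(\x))\,dt\,dP(\x)$. As $|f|\le B$, it follows that
\[
 \tfrac12\|[g]_B-f\|_{L^2(P)}^2\le L(g)-L(f)\le\tfrac12\|g-f\|_{L^2(P)}^2 .
\]
Together with Lemma~\ref{lem:approx}, this proves the first assertion.

For the second, let $P_n$ be the empirical law of the $\x_i$, and put
\[
 \Delta_s=\sup_{\|U\|_2\le1}\Big|\int\|U[\z^s]\|_2\,d(P-P_n)\Big|,
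\]
where $U$ has order $k-1$. For a standard Gaussian tensor $G$ of order $k-1-s$, we have $\|U[\z^s]\|_2=\sqrt{\pi/2}\,\E_G|\<U,\z^{\otimes s}\otimes G\>|$. Symmetrization and contraction for fixed $G$ give $\E\Delta_s\le C\bar d^{\,s/2}\E\|G\|_2/\sqrt n=O(\delta_n)$. Finally, every feasible $T$ satisfies $\int\Gamma(T,\x)\,dP\le\Lambda+\Lambda\sum_s\Delta_s$. \qed

\section{Some Properties of Trace Functions}
\label{app:trace}

\subsection{Derivatives}

Let $\phi\in C^\infty(\Rbb)$. Let $A$ and $V$ be real symmetric matrices, written in a basis in which $A=\mathrm{diag}(\lambda_i)$. The map $A\mapsto\tr\phi(A)$ is smooth, and the Daleckii--Krein formula~\cite{skripka} reads
\begin{equation}
\label{eq:dk}
 \frac{d^j}{dt^j}\tr\phi(A+tV)\Big|_{t=0}
 =\sum_{i_1,\ldots,i_j}\E\big[\phi^{(j)}(u_1\lambda_{i_1}+\dots+u_j\lambda_{i_j})\big]\,V_{i_1i_2}V_{i_2i_3}\cdots V_{i_ji_1},
\end{equation}
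where $(u_1,\ldots,u_j)$ is uniform on the probability simplex. For $\phi(t)=e^{\mathrm i\theta t}$ this is Duhamel's formula, and the right side equals $(\mathrm i\theta)^j\E\tr\prod_l(e^{\mathrm i\theta u_lA}V)$. The general case follows by a cutoff and Fourier inversion.

Suppose that the spectrum of $A$ lies in $[-\alpha,\alpha]$. Write $\|\psi\|_\infty$ for the supremum norm on this interval. Let $\|\psi\|_W$ be the infimum of $\int|h|$ over all $h$ with $\psi(t)=\int e^{\mathrm i\theta t}h(\theta)d\theta$ on the interval, and note that $\|\psi\|_\infty\le\|\psi\|_W$. Let $\|V\|_{(j)}$ be the Schatten $j$-norm. For $j\ge2$,
\begin{equation}
\label{eq:twobounds}
 \Big|\frac{d^j}{dt^j}\tr\phi(A+tV)\Big|_{t=0}\Big|\le\min\Big\{\|\phi^{(j)}\|_\infty\|V\|_2^j,\ \ \|\phi^{(j)}\|_W\|V\|_{(j)}^j\Big\}.
\end{equation}
For the first bound, take absolute values in \eqref{eq:dk} and use $\tr H^j\le\|H\|_2^j$ with $H=(|V_{ii'}|)$. For the second, insert the Fourier representation of $\phi^{(j)}$ and apply H\"older's inequality to $\tr\prod_l(e^{\mathrm i\theta u_lA}V)$.

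\subsection{Univariate profiles}

\begin{lem}
\label{lem:profile}
(i) Let $k$ be finite and $0<w<\omega_k$. There are $\phi\in C^\infty(\Rbb)$, numbers $0<\rho<1<\alpha$ and a constant $C_0$ such that $\phi(1)=w$, $\phi^{(j)}(0)=0$ for $j\le k$, and, on $[-\alpha,\alpha]$,
\[
 \|\phi^{(j)}\|_\infty\le\rho M_j\quad(j\ge2),\qquad\|\phi^{(j)}\|_W\le C_0\rho^jM_j\quad(j>k).
\]
(ii) Let $0<w<\omega_\infty$. There are $\tau>0$ and $\phi\in\F_1$ with $\phi=0$ on $[-1,\tau]$ and $\phi(1)=w$.
\end{lem}

\begin{proof}
In both parts it suffices to achieve $\phi(1)>w$ and then scale $\phi$ down.

(i) Take $\phi_0$ admissible in \eqref{eq:omega} and $\rho<1$ with $\phi_0(\rho)>w$. Fix $\alpha\in(1,1/\rho)$. Extend $\phi_0(\rho\,\cdot)$ by zero outside $[-1/\rho,1/\rho]$. Let $\phi_1$ be its convolution with a smooth probability density $\kappa$ supported in $[-\delta,\delta]$, where $\delta<1/\rho-\alpha$. On $[-\alpha,\alpha]$, the function $\phi_1^{(j)}$ is the convolution of $\kappa$ with $\rho^j\phi_0^{(j)}(\rho\,\cdot)1_{[-1/\rho,1/\rho]}$. For $j\ge2$ we thus have $\|\phi_1^{(j)}\|_\infty\le\rho^jM_j$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|\phi_1^{(j)}\|_W\le\sqrt{2/\rho}\,\|\kappa\|_{L^2}\,\rho^jM_j$.

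Let $\phi$ be $\phi_1$ minus its Taylor polynomial of order $k$ at $0$. Derivatives of order above $k$ are unchanged. As $\delta\to0$, this polynomial tends to zero and $\phi_1(1)\to\phi_0(\rho)$. Since $\rho^j<\rho$ for $j\ge2$, a small fixed $\delta$ gives all the claims.

(ii) Let $r=\sup\{j:M_j<\infty\}$. There is $\phi_0\in\F_1$ with $\phi_0(1)>w$ whose derivatives up to order $r$ vanish at $0$. For finite $r$ this holds because $\omega_r>w$. For $r=\infty$, the interpolation inequalities bound each derivative uniformly over $\F_1$, so by the Arzel\`a--Ascoli theorem we can take a limit of nearly extremal functions for $\omega_1,\omega_2,\ldots$.

The function $\phi_0(\max\{t,0\})$ is of class $C^r$ on $(-\infty,1]$ and obeys the same bounds. Convolve it with a smooth probability density supported in $[\tau,2\tau]$, for a small $\tau$.
\end{proof}

\subsection{From one dimension to many}

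\begin{lem}
\label{lem:transfer}
Let $k,w,\phi$ be as in Lemma~\ref{lem:profile}(i). For each $d$, let $A_+,A_-$ be linear maps from $\Rbb^d$ to the symmetric $N\times N$ matrices. Assume that $N\le d^{C}$ and $0<\tau\le d^{-c}$ for constants $C,c>0$. If $k=1$, assume also that $N\tau^2\to0$. Put $r=\lceil2/\tau^2\rceil$, and let $R_\pm(\x)=[A_\pm(\x)]_\tau$ be the matrix with clipped eigenvalues. Suppose that the following hold uniformly over points of $\Z$.
\begin{enumerate}
\item[(H1)] The squares of any $r$ or fewer eigenvalues of $A_+(\x)\oplus A_-(\x)$ sum to at most $1+o(1)$.
\item[(H2)] For every fixed $q>k$, \ $\tr R_+(\x_1)\cdots R_+(\x_q)-\tr R_-(\x_1)\cdots R_-(\x_q)=o(1)$.
\end{enumerate}
Then the function $f$ in \eqref{eq:trace} belongs to $\F_d^0$ for all large $d$. Moreover, $f(\x)\to\pm w$ along every sequence of points of $\Z$ with $\lambda_{\max}(A_\pm(\x))\ge1-o(1)$.
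\end{lem}

\begin{proof}
Write $f_\psi=\tr\psi(A_+)-\tr\psi(A_-)$, so that $f=f_\phi$. Since $\phi(0)=\phi'(0)=0$, we have $f(\0)=0$ and $Df(\0)=0$.

\emph{Removing the bulk.} Put $S_\pm(\x)=A_\pm(\x)-R_\pm(\x)$. As $r\tau^2\ge2$, (H1) implies that fewer than $r$ eigenvalues exceed $\tau$ in modulus. Therefore
\begin{equation}
\label{eq:spike}
 \|S_+(\x)\|_2^2+\|S_-(\x)\|_2^2\le1+o(1),\qquad\|S_\pm(\x)\|_{(1)}=O(1/\tau).
\end{equation}
Fix $q>k$, and expand $\tr\prod_{l\le q}(S_\pm(\x_l)+R_\pm(\x_l))$. A term with at least two factors $S$ and at least one factor $R$ is $O(\tau)$. A term with exactly one factor $S$ is $O(\tau^{q-2})$, which tends to zero if $q\ge3$. If $q=2$, then $k=1$, and such a term is $O(\sqrt N\tau)=o(1)$. The terms with no factor $S$ are handled by (H2). Hence, uniformly,
\begin{equation}
\label{eq:words}
 \tr\prod_lA_+(\x_l)-\tr\prod_lA_-(\x_l)=\tr\prod_lS_+(\x_l)-\tr\prod_lS_-(\x_l)+o(1).
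\end{equation}

\emph{High orders.} Fix $J>k$ so large that $N^{1/J}\tau\to0$ and $2C_0\rho^{J/2}\le1$. For large $d$, all $j\ge J$ and all $\vv\in\Z$,
\[
 \|A_\pm(\vv)\|_{(j)}\le\|S_\pm(\vv)\|_2+N^{1/J}\tau\le\min\{\alpha,\rho^{-1/2}\}.
\]
In particular, the spectra of $A_\pm(\x)$ and $S_\pm(\x)$ lie in $[-\alpha,\alpha]$. The second bound in \eqref{eq:twobounds} gives $\|D^jf(\x)\|\le2C_0\rho^{j/2}M_j\le M_j$, simultaneously for all $j\ge J$.

\emph{Low orders.} Let $\delta>0$. Choose a polynomial $Q$ that has the same derivatives as $\phi$ at $0$ up to order $J-1$ and satisfies $\|(\phi-Q)^{(J)}\|_W\le\delta$. Such a $Q$ exists: approximate $\phi^{(J)}$ in $C^2[-\alpha-1,\alpha+1]$, and multiply the error by a fixed cutoff to bound its $W$-norm. In what follows, the constants in $O(\delta)$ depend neither on $Q$ nor on $d$.

By \eqref{eq:dk}, the derivatives of $f_{\phi-Q}$ of order below $J$ vanish at $\0$. By \eqref{eq:twobounds}, its $J$-th derivative is $O(\delta)$ on $\Z$. Polarization and Taylor's formula give
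\begin{equation}
\label{eq:rem}
 \sup_\Z\|D^jf_{\phi-Q}\|=O(\delta),\qquad\|(\phi-Q)^{(j)}\|_\infty=O(\delta),\qquad0\le j<J.
\end{equation}
Every monomial of $Q$ has degree above $k$. Thus $D^jf_Q(\x)[\vv^j]$ is a fixed linear combination of left sides of \eqref{eq:words}, with each $\x_l$ equal to $\x$ or $\vv$. It follows that
\begin{equation}
\label{eq:replace}
 D^jf_Q(\x)[\vv^j]=\frac{d^j}{dt^j}\Big\{\tr Q\big(S_+(\x)+tS_+(\vv)\big)-\tr Q\big(S_-(\x)+tS_-(\vv)\big)\Big\}\Big|_{t=0}+o(1).
\end{equation}
Let $2\le j<J$. By the first bound in \eqref{eq:twobounds} and by \eqref{eq:spike}, the derivative on the right has modulus at most
\[
 \|Q^{(j)}\|_\infty\big(\|S_+(\vv)\|_2^j+\|S_-(\vv)\|_2^j\big)\le\|Q^{(j)}\|_\infty(1+o(1)).
\]
With \eqref{eq:rem}, we obtain $\sup_\Z\|D^jf\|\le\rho M_j+O(\delta)+o(1)$. For small $\delta$ and large $d$, this is at most $M_j$ for each of these finitely many $j$. Thus $f\in\F_d^0$.

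\emph{The value of $f$.} Suppose that $\lambda_{\max}(A_\pm(\x))\ge1-o(1)$. By \eqref{eq:spike}, $S_\pm(\x)$ has an eigenvalue $1+o(1)$, and the squares of all other eigenvalues of $S_+(\x)\oplus S_-(\x)$ sum to $o(1)$. Since $Q(t)=O(t^2)$, formula \eqref{eq:replace} with $j=0$ gives $f_Q(\x)=\pm Q(1)+o(1)$. By \eqref{eq:rem}, $f(\x)=\pm w+O(\delta)+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\section{Proofs of the Theoretical Results}

\subsection{Proofs of Theorems~\ref{thm:select} and \ref{thm:learn}}

\begin{proof}[Upper bounds]
Let $q\le k$ be a finite order, and let $\gamma=\lim\log m/\log d$. Choose $p=d^{-\theta}$ with $1-\gamma<\theta<1/q$. By Lemma~\ref{lem:step2}, Step 2 of order $q$ reads $o(m)$ covariates in expectation, so it is stopped with probability $o(1)$. Also, $\bar dp^q$ grows like a positive power of $d$. Hence the output converges to $[g_T(\x)]_B$ in mean square, uniformly over all $T$ and $\x$ with $\Gamma(T,\x)\le\log d$.

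For Theorem~\ref{thm:select}, take $g_T=f^{[q]}$. Lemmas~\ref{lem:approx} and \ref{lem:littlewood} give $\limsup\mathcal E\le\omega_q$. For Theorem~\ref{thm:learn}, require also $q\le\ell$ and take $T$ from Step 1. By Lemma~\ref{lem:step1}, $\Pr(\Gamma(T,X)>\log d)\to0$, and the risk is at most $\omega_q+o(1)$. Take the largest admissible $q$, or let $q\to\infty$ if there is none.
\end{proof}

\begin{proof}[Lower bound from the budget]
We may assume that all predictions lie in $[-B,B]$. Take $f,P_\pm$ from Lemma~\ref{lem:hardm}. Let $\sigma$ be a uniform sign and $X\sim P_\sigma$, and let $P$ be the law of $X$. Condition on the internal randomness of the predictor. Property (b) gives $\E[\sigma\widetilde f(X)]=o(1)$. By property (a),
\[
 \E(\widetilde f(X)-f(X))^2=\E(\widetilde f(X)-\sigma w)^2+o(1)\ge w^2-o(1).
\]
Let $w\uparrow\omega_k$. This proves Theorem~\ref{thm:select}. For $k=\infty$ the argument used only $m=o(d)$.

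Since $f$ and $P$ are fixed, a training sample is just additional randomness. The bound therefore holds for $\mathcal R$ as well. For $\mathcal R_{\rm dr}$, use the target $1+f-\int f\,dP$. As $|f|\le M_2/2\le1/2$, it is a density with respect to $P$, with values in $[0,2]$. It lies in $\F_d$ because $M_0\ge2$.
\end{proof}

\begin{proof}[Lower bound from the sample size]
For finite $\ell$ take $K=\lfloor d^{\nu'}\rfloor$ with $\nu<\nu'<\ell$, and for $\ell=\infty$ take $K=nd$. In both cases $n=o(K)$. Apply Lemma~\ref{lem:hardn}. Let $P$ be uniform on the $\cc_a$, and let the target be $f_\bsig$ with $\bsig$ uniform.

Obtain $y_i$ by unbiased random rounding of $f_\bsig(\x_i)$ to the grid $b\mathbb Z$. Each label then has a bounded number of possible values. Let $\mathcal D$ consist of the sample and all the randomness of the method. The mutual information satisfies
\[
 \sum_aI(\sigma_a;\mathcal D)\le I(\bsig;\mathcal D)=O(n)=o(K).
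\]
By Pinsker's inequality, $|\E[\sigma_a\widetilde f(\cc_a)]|\le B\sqrt{2I(\sigma_a;\mathcal D)}$, and the average of this over $a$ tends to zero. The mean squared error averaged over $\bsig$ is therefore
\[
 \frac1K\sum_a\E(\widetilde f(\cc_a)-w\sigma_a)^2+o(1)\ge w^2-o(1).
\]
For density ratios, use $1+f_\bsig-\int f_\bsig\,dP$. The integral tends to zero in probability. The ratio is at most $2$, so $I(\bsig;\mathcal D)\le n\log2$, and the same argument applies.

Let $w\uparrow\omega_\ell$. This bound covers the case $\ell\le k$ of Theorem~\ref{thm:learn}, and the preceding one covers $k<\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hardm} for finite $k$}

Fix $\gamma'>0$ with $\gamma<\gamma'<k/(k+1)$, and put
\[
 N=\lceil d^{\gamma'}\rceil,\qquad\tau=\sqrt{N/d}\,\log d,\qquad\beta=\log d .
\]
Then $d\tau^{2(k+1)}$ and $m/N$ are bounded by a negative power of $d$. If $k=1$, so is $N\tau^2$.

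Let $G_i^\pm$, $i\le d$, be independent standard Gaussian elements of the space of symmetric $N\times N$ matrices with the trace inner product. Recall that $\E\|G_i^\pm\|_\op\le C\sqrt N$. Define
\[
 A_\pm(\x)=\frac{\sqrt{\pi/2}}d\sum_{i=1}^dx_iG_i^\pm .
\]
To define $P_\pm$, draw $\s\sim N(\0,I_N/N)$. Given $\s$, draw independent signs $X_i$ with means $\tanh(\beta\,\s^TG_i^\pm\s)$. We verify four properties, each of which holds with probability tending to one over the matrices.

\paragraph{Condition (H1).}
The argument is that of \cite{plan}. Put $G_i=G_i^+\oplus G_i^-$. Let $\mathcal U$ be the set of symmetric matrices $U=U_+\oplus U_-$ of rank at most $r$ with $\|U\|_2\le1$. The square root of the sum in (H1) is at most
\[
 \sup_{U\in\mathcal U}\<A_+(\x)\oplus A_-(\x),U\>\le Z:=\sup_{U\in\mathcal U}\frac{\sqrt{\pi/2}}d\sum_i|\<G_i,U\>| .
\]
For fixed $U$ the last expression has mean $\|U\|_2\le1$. By symmetrization and contraction,
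\[
 \E Z\le1+C\sqrt r\ \E\Big\|\frac1d\sum_i\epsilon_iG_i\Big\|_\op\le1+C\sqrt{rN/d}=1+O(1/\log d).
\]
Since $Z$ is $O(d^{-1/2})$-Lipschitz in $(G_i)_i$, we have $Z\le1+o(1)$ with probability tending to one.

\paragraph{Condition (H2).}
Each trace is at most $N\tau^q$ in modulus, so only finitely many $q$ need an argument. Clipping the eigenvalues is the Euclidean projection onto an operator norm ball, and is thus $1$-Lipschitz in $\|\cdot\|_2$. Therefore $F_\pm=\tr\prod_lR_\pm(\x_l)$ is $\sqrt N\tau^{q-1}$-Lipschitz in each $A_\pm(\x_l)$. As a function of $(G_i^\pm)_i$, its Lipschitz constant is at most $Cq\sqrt{N/d}\,\tau^{q-1}\le Cq\tau^q$.

The variables $F_+$ and $F_-$ have the same mean. Take a grid of mesh $d^{-3}$ in $\Z^q$, which has $e^{O(d\log d)}$ points. Gaussian concentration and a union bound give
\[
 |F_+-F_-|=O\big(\tau^q\sqrt{d\log d}\big)=o(1)
\]
on the grid. By (H1), $\|A_\pm(\vv)\|_2\le2\sqrt N\|\vv\|_\infty$. Moving to the nearest grid point thus changes $F_\pm$ by $O(Nd^{-3})$, which proves (H2).

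\paragraph{The planted eigenvalue.}
From here on we fix a sign and drop it from the notation. Under the joint law of the matrices, $\s$ and $X$, the variables $g_i=\s^TG_i\s$ are i.i.d.\ $N(0,\|\s\|_2^4)$ given $\s$. Since $0\le|g|-g\tanh(\beta g)\le1/\beta$, the variable
\[
 \s^TA(X)\s=\frac{\sqrt{\pi/2}}d\sum_iX_ig_i
\]
has conditional mean $\|\s\|_2^2-O(1/\beta)$ and conditional variance $O(\|\s\|_2^4/d)$. Also $\|\s\|_2\to1$ in probability. Hence $\lambda_{\max}(A(X))\ge1-o(1)$ with joint probability tending to one. By Markov's inequality, the same holds under $P_\pm$ for all matrices outside a set of probability $o(1)$.

\paragraph{The transcripts.}
Fix a \emph{path} $(i_1,b_1),\ldots,(i_m,b_m)$, consisting of distinct indices and of signs. Let $\mu_t$ be the law of $\s$ given $X_{i_u}=b_u$ for $u<t$. Its density is proportional to $e^{-H}$, where
\[
 H(\s)=\frac N2\|\s\|_2^2-\sum_{u<t}h\big(\beta b_u\,\s^TG_{i_u}\s\big),\qquad h(v)=\log(1+\tanh v).
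\]
The function $h$ is concave and $0\le h'\le2$. Hence
\[
 \nabla^2H\succeq\Big(N-4\beta\sup_{|\theta_u|\le1}\Big\|\sum_{u<t}\theta_uG_{i_u}\Big\|_\op\Big)I_N .
\]
Let $\Omega_t$ be the event that this supremum is at most $N/(8\beta)$. The supremum is attained at a sign vector, and there are at most $(2d+1)^m$ signed sets of at most $m$ indices. By Gaussian concentration, with probability tending to one all the corresponding sums have norm at most
\[
 C\sqrt m\big(\sqrt N+\sqrt{m\log d}\big)=o(N/\beta).
\]
In that case $\Omega_t$ holds for every path and every $t$.

On $\Omega_t$ we have $\nabla^2H\succeq(N/2)I_N$. The Brascamp--Lieb inequality~\cite{bl} then gives $\mathrm{Var}_{\mu_t}F\le\frac2N\E_{\mu_t}\|\nabla F\|_2^2$ for smooth $F$. As $\mu_t$ is symmetric, $\E_{\mu_t}\s\s^T\preceq\frac2NI_N$. For symmetric $U$ with $\|U\|_2\le1$, it follows that
\[
 |\E_{\mu_t}\s^TU\s|\le\frac2{\sqrt N},\qquad
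 \mathrm{Var}_{\mu_t}(\s^TU\s)\le\frac8N\E_{\mu_t}\|U\s\|_2^2\le\frac{16}{N^2},
\]
and so $\E_{\mu_t}(\s^TU\s)^2\le20/N$.

The conditional mean of the next coordinate on the path is $e_t=\E_{\mu_t}\tanh(\beta\,\s^TG_{i_t}\s)$. Both $\mu_t$ and $\Omega_t$ are determined by $G_{i_1},\ldots,G_{i_{t-1}}$, which are independent of $G_{i_t}$. On $\Omega_t$, the variable $e_t$ is an odd function of $G_{i_t}$ with Lipschitz constant at most $L_0=\beta\sqrt{20/N}$. Conditioning successively gives
\[
 \E\exp\Big(\frac1{4L_0^2}\sum_{t\le m}e_t^2\,1_{\Omega_t}\Big)\le2^{m/2}.
\]
There are at most $(2d)^m$ paths. By Markov's inequality and a union bound, with probability tending to one every path satisfies
\begin{equation}
\label{eq:path}
 \sum_{t\le m}e_t^2\le CL_0^2\,m\log d=O\big(m\log^3d/N\big)=o(1).
\end{equation}

Consider now a deterministic strategy, which we may assume reads exactly $m$ distinct coordinates. The Kullback--Leibler divergence of a sign with mean $e$ from a uniform sign is at most $e^2$. By the chain rule and \eqref{eq:path}, the divergence of the transcript under $P_\pm$ from the transcript under the uniform law is $o(1)$. Pinsker's inequality gives property (b).

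Finally, fix matrices that have all four properties, and define $f$ by \eqref{eq:trace}. Lemma~\ref{lem:transfer} gives $f\in\F_d^0$ and property (a). \qed

\subsection{Proof of Lemma~\ref{lem:hardn} for finite $\ell$}

Put $\tau=\log d/\sqrt d$ and $r=\lceil2/\tau^2\rceil$, so that $r\log(eK)=o(d)$. By the restricted isometry property of random sign matrices~\cite{baraniuk}, there are $\cc_1,\ldots,\cc_K\in\{-1,1\}^d$ such that any $r$ or fewer of them form a matrix of operator norm at most $(1+o(1))\sqrt d$. Put $t_a(\x)=\cc_a^T\x/d$ and
\[
 A_\pm(\x)=\mathrm{diag}\big(1\{\sigma_a=\pm1\}\,t_a(\x)\big)_{a\le K}.
\]
We apply Lemma~\ref{lem:transfer} with $k=\ell$ and $N=K$. Condition (H1) holds for every $\bsig$, and $K\tau^2\to0$ if $\ell=1$.

The difference in (H2) is $\sum_a\sigma_a\prod_{l\le q}[t_a(\x_l)]_\tau$, and again only finitely many $q$ need an argument. Apply Hoeffding's inequality on a grid of mesh $1/(Kd)$ in $\Z^q$. With probability tending to one over $\bsig$, the difference is uniformly
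\[
 O\big(\tau^q\sqrt{Kd\log d}\big)+O(1/d).
\]
This tends to zero for $q\ge\ell+1$, because $\nu<\ell$.

For these $\bsig$ define $f_\bsig$ by \eqref{eq:trace}, and put $f_\bsig=0$ for the others. The matrix $A_{\sigma_a}(\cc_a)$ has the eigenvalue $1$. Lemma~\ref{lem:transfer} applies along every sequence of such $\bsig$ and $a$, so its conclusions hold uniformly. \qed

\subsection{Proofs of Lemmas~\ref{lem:hardm} and \ref{lem:hardn} at infinite level}

Take $\phi$ and $\tau$ from Lemma~\ref{lem:profile}(ii), and put $r=\lceil2/\tau^2\rceil$, which is now a constant. Let $\log K=o(d)$, draw $\cc_1,\ldots,\cc_K$ independently and uniformly from $\{-1,1\}^d$, and put $t_a(\x)=\cc_a^T\x/d$. By Hoeffding's inequality, $\mu=\max_{a\ne a'}|t_a(\cc_{a'})|=o(1)$ with probability tending to one. By Gershgorin's theorem,
\[
 \sum_{a\in I}t_a(\vv)^2\le1+r\mu\qquad(|I|\le r,\ \vv\in\Z).
\]
So for large $d$, at each $\x$ fewer than $r$ indices have $t_a(\x)\ge\tau$. Only these indices contribute to the derivatives of
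\[
 f_\bsig(\x)=\frac1{1+r\mu}\sum_a\sigma_a\phi(t_a(\x)).
\]
Since $|t_a(\vv)|^j\le t_a(\vv)^2$ for $j\ge2$, we get $f_\bsig\in\F_d^0$ for every $\bsig$. Once $\mu<\tau$, we also have $f_\bsig(\cc_a)=\sigma_aw/(1+r\mu)$. This proves Lemma~\ref{lem:hardn}.

For Lemma~\ref{lem:hardm}, take $K=2^{m+1}d^2$, so that $\log K=o(d)$. Give half of the indices each sign, and let $P_\pm$ be uniform on the corresponding points. For a fixed assignment of $m$ coordinates, the number of matching points in either half is binomial with mean $d^2$. There are at most $3^d$ assignments. By Chernoff's bound, with probability tending to one all these counts lie within a factor $1\pm d^{-1/4}$ of $d^2$. Every transcript then has probability $(1+o(1))2^{-m}$ under both laws, which gives (b). \qed

\subsection{Proof of Corollary~\ref{cor:qa}}

The lower bound from the budget gives error at least $\omega_\infty-o(1)$ for every $m=o(d)$. So each of (a) and (b) implies $\omega_\infty=0$. The converses follow from Theorem~\ref{thm:select} with $m=\lceil d/\log d\rceil$, and from Theorem~\ref{thm:learn} with large finite levels.

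Call a point \emph{flat} for $u$ if $u$ and all its derivatives vanish there. By the Denjoy--Carleman theorem~\cite[Theorem 1.3.8]{hormander}, (c) fails if and only if there is a nonzero $u\in C^\infty[-1,1]$ that has a flat point and satisfies $|u^{(j)}|\le C^{j+1}M_j$ for some $C$ and all $j$. If $\omega_\infty>0$, Lemma~\ref{lem:profile}(ii) provides such a $u$.

Conversely, given $u$, there are a flat point $t_0$ and a point $t_1$ with $|t_1-t_0|\le1/C$ and $u(t_1)\ne0$. Otherwise the set of flat points would be both open and closed. The functions $\pm C^{-1}u(t_0+(t_1-t_0)\max\{t,0\})$ belong to $\F_1$ and are flat at $0$. Hence $\omega_\infty\ge|u(t_1)|/C>0$. \qed

\subsection{Proof of Proposition~\ref{prop:fix}}

\emph{Upper bound.} Let $g_T=f^{[2]}$, and put $p=d^{-\theta}$ with $1-\gamma<\theta<1/2$. Let $\bar N_j$ be the $L^2(P)$ norm of the quantity $N_j$ in the proof of Lemma~\ref{lem:step2}. With $Z=(1,X)$,
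\[
 \sum_j\bar N_j\le\sum_j\|T[\e_j]\|_2+\sum_j\Big\|\sum_iT_{ji}Z_i\Big\|_{L^2(P)}=O(1).
\]
The first sum is bounded by Lemma~\ref{lem:littlewood}. The second equals $\sum_{j,i}T_{ji}\<u_j,Z_i\>$ for suitable unit vectors $u_j\in L^2(P)$. By Grothendieck's inequality, it is at most a constant times the supremum of $|T[\vv,\vv']|$ over the cube, which is $O(1)$.

Run Step 2b with $\bar N_j$ in place of $W_j$. The garrotes no longer depend on $\x$, and their expected support size is $O(pd)=o(m)$. By \eqref{eq:var2}, the mean squared distance to $f^{[2]}$ is $O(1/(dp^2))=o(1)$. By Markov's inequality, some realization uses at most $m$ variables and lies within $o(1)$ of $f^{[2]}$ in $L^2(P)$. Lemma~\ref{lem:approx} completes the bound.

\emph{Lower bound.} Let $K\in(d/4,d/2]$ be a power of two, and let $\cc_1,\ldots,\cc_K$ be the rows of a Hadamard matrix. Denote two disjoint blocks of $K$ covariates by $\bm u$ and $\bm y$. With $\lambda=\min\{M_2,M_3\}/6$, put
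\[
 f=\lambda\sum_ay_a\,(\cc_a^T\bm u/K)^2 .
\]
Since $\sum_a(\cc_a^T\bm u/K)^2\le1$ on the cube, the symmetric trilinear form of $f$ is bounded there by $\lambda$. Thus $\|D^2f\|$ and $\|D^3f\|$ are at most $6\lambda$, and $f\in\F_d$.

Let $\bm u=\cc_a$ for a uniform index $a$, let $\bm y$ consist of independent uniform signs, and set the other covariates to zero. Then $f=\lambda y_a$. A fixed set of $m$ variables contains $y_a$ with probability at most $m/K=o(1)$. Its mean squared error is therefore at least $\lambda^2(1-o(1))$. The last assertion follows from $\omega_2\le M_3/6$, which is Taylor's theorem. \qed

\end{document}
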